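# Limits to Linear Regularization of the Abstract Convex Program

Claude

*Autonomous unpublished manuscript*

Borwein and Wolkowicz regularize a faithfully convex constraint $g(x)\in -S$, where $S$ is a finite dimensional convex cone, by means of the directions along which $g$ is constant modulo a face $E$ of $S$. They proved that these directions do not depend on the base point when $S$ and $S-E$ are closed, and asked whether closure can be relaxed. We show, for an arbitrary convex cone, that independence holds for all continuous faithfully convex $g$ exactly when $E$ is exposed and no parabola in $S$ touches $E$ in a direction outside its span. We also determine how many directions can be lost between two points.

We then show that faithful convexity cannot in general be secured by approximation. For every nonpolyhedral proper cone with finitely many facets, we construct a constraint in two variables such that the regularization fails, at some right-hand side, for *every* bounded $S$-convex perturbation. Finally, for a proper cone $S$, the analytic $S$-convex maps are uniformly dense on all finite dimensional open convex sets if and only if $S$ is simplicial.

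## 1. Introduction

Consider the program

$$\text{minimize } p(x)\quad\text{subject to}\quad g(x)\in -S,\quad x\in\Omega, \tag{P}$$

where $S$ is a convex cone in a finite dimensional space $Y$, the map $g:X\to Y$ is $S$-convex, and $p$ and $\Omega$ are convex. The regularization of Borwein and Wolkowicz [4, Theorem 6.3] obtains Slater's condition by two linear operations. The range is projected onto the span of the minimal cone $S^f$, and the variable is confined to a translate of the cone of directions of constancy $D_g^=(S^f,a)$.

The underlying structural result is [4, Theorem 5.1]. It states that $D_g^=(E,a)$ is a subspace independent of $a$, provided that $g$ is continuous and $S$-faithfully convex and that $S$ and $S-E$ are closed. Whether the closure condition can be relaxed is left open there. We examine both the closure condition and faithful convexity.

Later work on facial reduction has mostly treated affine constraints (see the survey [5]), the boundary structure of cones [8, 11], or the faces of the domains of convex functions [7]. We know of no answer to the closure question. As for faithful convexity, Azagra [2] proved that every convex functional on an open convex subset of $R^n$ is a uniform limit of analytic convex functionals. When $S=R^m_+$, every constraint on $R^n$ is therefore uniformly close to one that can be regularized at all feasible right-hand sides. We shall see that this fails already for $2\times2$ semidefinite constraints.

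Section 2 fixes notation. Section 3 answers the closure question. We attach to each face an integer $\delta(E)$, defined by the parabolas in $S$ that touch $E$. The largest number of independent directions of constancy that can be lost between two points is $\delta(E)$ if $E$ is exposed, and there is no bound otherwise (Theorem 3.1).

Section 4 contains the main construction. It applies to every nonpolyhedral proper cone with finitely many facets, and so to every nonpolyhedral proper semialgebraic cone. It gives an $S$-convex map on $R^2$ at infinite uniform distance from all faithfully convex ones. The regularization fails, at a suitable right-hand side, for each $S$-convex map at finite distance from it (Theorem 4.1 and Corollary 4.2).

Section 5 shows that, among proper cones, Azagra's theorem holds exactly for the simplicial ones. For every other proper cone, an error of linear growth is always sufficient and sometimes necessary (Theorem 5.1). Examples are collected in Section 6.

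## 2. Preliminaries

Throughout, $X$ is a real locally convex space, $Y$ is a Euclidean space, and $S\subset Y$ is a convex cone containing $0$, with dual cone $S^+$. A map $g$ is *$S$-convex* if all its *convexity defects*

$$tg(x_1)+(1-t)g(x_2)-g(tx_1+(1-t)x_2),\qquad 0\le t\le1,$$

lie in $S$. All maps are finite valued on their stated domains. We write $x_\pm=\max\{\pm x,0\}$.

For a face $E$ of $S$ we always write $L=E-E$. Then [4, Proposition 3.4]

$$S\cap L=E,\qquad (S-E)\cap(E-S)=L. \tag{2.1}$$

The face is *exposed* if $E=S\cap\phi^\perp$ for some $\phi\in S^+$. It is a *facet* if $\dim L=\dim Y-1$. The *minimal cone* $S^f$ of (P) is the smallest face containing $-g(x)$ for all feasible $x$.

DEFINITION 2.1. The *cone of directions of constancy* of $g:X\to Y$ is

$$D_g^=(E,a)=\{d: g(a+td)-g(a)\in L\text{ for all small }t>0\}.$$

An $S$-convex map $g$ is *faithfully convex with respect to $E$* if, whenever it is constant modulo $L$ on a nondegenerate segment, it is constant modulo $L$ on the line through that segment. It is *$S$-faithfully convex* if this holds for every face.

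This is the translation invariant form of [4, Definition 5.1], which is the form used in the proof of [4, Theorem 5.1]. Following [4, 10], we call $g$ *weakly faithfully convex* if each convex functional $\psi g$, $\psi\in Y^*$, that is affine on a segment is affine on the whole line. Analytic $S$-convex maps on $R^n$ have all these properties.

We use the following classical facts; see [9, Section 8].

LEMMA 2.1. (a) *A convex functional on $R$ that is $o(|t|)$ as $|t|\to\infty$ is constant.*

(b) *A finite convex functional on $X$ that is constant on a line is constant on every parallel line.*

By a *mollification* of a continuous map $g$ on $R^n$ we mean its convolution with a smooth probability density of small compact support. If $g$ is $S$-convex, the second directional derivatives of a mollification lie in $\operatorname{cl}S$. Conversely, a $C^2$ map whose second directional derivatives lie in $S$ is $S$-convex. The converse does not need $S$ to be closed, because a finite dimensional convex set contains the barycenter of every compactly supported probability measure on it.

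A cone is *proper* if it is closed, pointed and has interior. It is *simplicial* if it is generated by a basis of $Y$. When $S$ is proper, we fix a unit vector $s\in\operatorname{int}S$ and put

$$\Phi=\{\psi\in S^+:\psi s=1\}. \tag{2.2}$$

This set is compact and spans $Y^*$. A map $g$ is then $S$-convex if and only if $\psi g$ is convex for all $\psi\in\Phi$. In particular, $S$-convex maps on open convex subsets of $R^n$ are locally Lipschitz.

## 3. Directions of Constancy without Closure

In this section $S$ need not be closed or pointed.

PROPOSITION 3.1. *If $g:X\to Y$ is continuous and faithfully convex with respect to $E$, then $D_g^=(E,a)$ is a closed subspace for every $a$.*

*Proof.* The set consists of those $d$ for which $g$ is constant modulo $L$ on $a+Rd$. It is therefore closed and stable under scalar multiplication. Let $d_1,d_2$ belong to it, and let $d=t(d_1+d_2)$. The point $a\pm d$ is the midpoint of $a\pm2td_1$ and $a\pm2td_2$, so

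$$g(a\pm d)\in g(a)-s_\pm+L\qquad\text{for some } s_\pm\in S.$$

Also $s_0=g(a+d)+g(a-d)-2g(a)\in S$. Thus $s_0+s_++s_-\in S\cap L=E$. Since $E$ is a face, $s_\pm\in E$. ∎

It remains to study the dependence on $a$.

DEFINITION 3.1. The *parabolic space* of the face $E$ is

$$T(E)=\{w\in Y:\text{ for some } e\in E,\ s\in S,\quad e+2tw+t^2s\in S\text{ for all }t\in R\}.$$

Adding parabolas and rescaling $t$ shows that $T(E)$ is a subspace. Taking $e=w=s$ shows that it contains $E$. We put

$$\delta(E)=\dim T(E)-\dim L.$$

Parabolic arcs are a standard tool in second order optimality theory [3]. For the semidefinite cone, $T(E)$ is the tangent space used by Pataki [8]. For other cones it can be smaller than the tangent space (Example 6.2).

THEOREM 3.1. *Let $E$ be a face of the convex cone $S$. For a continuous map $g:X\to Y$, faithfully convex with respect to $E$, and for $a,b\in X$, put*

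$$v_g(a,b)=\dim\frac{D_g^=(E,a)}{D_g^=(E,a)\cap D_g^=(E,b)}.$$

(a) *If $E$ is exposed, then $v_g(a,b)\le\delta(E)$.*

(b) *There is a quadratic $S$-convex map on $R^{1+\delta(E)}$ with $v_g(a,b)\ge\delta(E)$ for some $a,b$.*

(c) *If $E$ is not exposed, then for every $k$ there is an analytic $S$-convex map on $R^{1+k}$ with $v_g(a,b)\ge k$ for some $a,b$.*

*Proof.* (a) Let $E=S\cap\phi^\perp$ with $\phi\in S^+$. By Lemma 2.1(b), the directions of the lines on which $\phi g$ is constant form a subspace $N$, and $\phi g$ is constant on each coset of $N$. This subspace contains every $D_g^=(E,x)$.

On a coset of $N$ the convexity defects of $g$ lie in $S\cap\phi^\perp=E$. Hence

$$M(x):N\to Y/L,\qquad M(x)d=g(x+d)-g(x)+L,$$

is linear, and its kernel is $D_g^=(E,x)$. It suffices to prove that

$$(M(b)-M(a))d\in T(E)/L\qquad\text{for all }d\in N. \tag{3.1}$$

Indeed, $M(b)$ then maps $D_g^=(E,a)$ into $T(E)/L$ with kernel $D_g^=(E,a)\cap D_g^=(E,b)$.

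Let $G$ be a mollification of $(\xi,\eta)\mapsto g(a+\xi(b-a)+\eta d)$. At every point,

$$G_{\eta\eta}\in\operatorname{cl}E,\qquad G_{\xi\xi}\in\operatorname{cl}S,\qquad G_{\eta\eta}+2tG_{\xi\eta}+t^2G_{\xi\xi}\in\operatorname{cl}S\quad(t\in R).$$

Choose $e_0\in\operatorname{ri}E$ and $s_0\in\operatorname{ri}S$. Recall that $\operatorname{cl}K+\operatorname{ri}K\subset K$ for any convex cone $K$. Thus $e=G_{\eta\eta}+e_0\in E$ and $s=G_{\xi\xi}+s_0\in S$. For the same reason $e+2tG_{\xi\eta}+t^2s\in S$ when $t\neq0$. Therefore $G_{\xi\eta}\in T(E)$.

Integration over the unit square gives

$$G(1,1)-G(1,0)-G(0,1)+G(0,0)\in T(E).$$

Letting the support of the mollifier shrink to the origin proves (3.1).

(b) Let $w_1,\dots,w_k$ represent a basis of $T(E)/L$, with corresponding $e_i,s_i$ as in Definition 3.1. For $(x,y)\in R\times R^k$ put

$$g(x,y)=\sum_{i=1}^k\,(y_i^2e_i+2xy_iw_i+x^2s_i).$$

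This homogeneous quadratic map takes its values in $S$. Its convexity defects are $t(1-t)g(z_1-z_2)$, so it is $S$-convex. Modulo $L$,

$$g(0,y)\equiv0,\qquad g(1,y)-g(1,0)\equiv2\sum y_iw_i.$$

Thus $\{0\}\times R^k$ is contained in $D_g^=(E,(0,0))$ and meets $D_g^=(E,(1,0))$ only in $0$.

(c) Let $K=S^+\cap L^\perp$ and $\phi\in\operatorname{ri}K$. Since $E$ is not exposed, there is $w\in(S\cap\phi^\perp)\setminus E$. By (2.1), $w\notin L$. Every element of $K$ vanishes at $w$, so

$$-w\in K^+=\operatorname{cl}(S+L). \tag{3.2}$$

Take $s\in\operatorname{ri}S\subset\operatorname{ri}(S+L)$ and $e\in\operatorname{ri}E$. By (3.2), $s-3jw\in S+L$ for $j=1,2,\dots$. Hence there are $M_j\ge0$ with

$$s-3jw+M_je\in S. \tag{3.3}$$

Choose an entire function $H$ with nonnegative Taylor coefficients such that $H'\ge M_j$ on $[j-1,j]$. For instance, take $H'(r)=M_1+M_2+\sum_{j\ge3}(r/(j-\frac32))^{k_j}$ with rapidly increasing integers $k_j$. Put

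$$g(x,y)=x^2s+x^2|y|^2w+H(x^2+|y|^2)e,\qquad (x,y)\in R\times R^k.$$

The second derivative of $x^2|y|^2$ in the direction $(u,v)$ is $2|xv+2uy|^2-6u^2|y|^2$. That of $H(x^2+|y|^2)$ is at least $2u^2H'(x^2+|y|^2)$. So the second derivative of $g$ equals

$$2u^2\bigl(s-3|y|^2w+H'(x^2+|y|^2)e\bigr)$$

plus nonnegative multiples of $w$ and $e$. It lies in $S$ by (3.3), since $w,e\in S$. Thus $g$ is $S$-convex. Modulo $L$ we have $g(0,y)\equiv0$ and $g(1,y)-g(1,0)\equiv|y|^2w$, and we conclude as in (b). ∎

COROLLARY 3.1. *The following are equivalent.*

(i) *$D_g^=(E,a)$ is independent of $a$ for every $X$ and every continuous $S$-faithfully convex $g:X\to Y$.*

(ii) *The same holds for every analytic $S$-convex $g:R^2\to Y$.*

(iii) *$E$ is exposed and $T(E)=E-E$.*

*Proof.* Clearly (i) implies (ii). The constructions in (b) and (c), with a single variable $y$, show that (ii) implies (iii). Part (a) shows that (iii) implies (i). ∎

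*Remark* 3.1. Suppose that $S-E=S+L$ is closed. Then (3.2) would give $w\in L$ by (2.1), so $E$ is exposed. If $w\in T(E)$, then $\pm w+ts/2\in S-E$ for all $t>0$, and again $w\in L$. Thus Corollary 3.1 contains [4, Theorem 5.1]. Example 6.2 shows that (iii) is strictly weaker than the closure condition.

## 4. Persistent Failure of Faithful Convexity

In this section $S$ is proper, and $s$ and $\Phi$ are as in (2.2).

DEFINITION 4.1. A boundary point of $S$ is *round* if it lies in no facet of $S$ and belongs to a closed ball of positive radius contained in $S$.

LEMMA 4.1. *A nonpolyhedral proper cone with finitely many facets (possibly none) has a round point.*

*Proof.* A boundary point nearest to some interior point belongs to a ball in $S$, and such points are dense in the boundary. If none of them is round, then the finitely many facets cover the boundary.

Let $P$ be the intersection of the supporting half-spaces of the facets. A segment from an interior point of $S$ to a point of $P\setminus S$ would cross the boundary of $S$ in the interior of $P$, which is impossible. So $S=P$ is polyhedral. ∎

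Semialgebraic cones have finitely many facets. Indeed, some nonzero polynomial vanishes on the boundary, and each facet supplies a linear factor of it.

LEMMA 4.2. *Let $e$ be a round point. Exactly one $\phi\in\Phi$ vanishes at $e$. The face $E=S\cap\phi^\perp$ satisfies $L\ne\phi^\perp=T(E)$. For each $w\in\phi^\perp$ there is $C>0$ with*

$$(\psi w)^2\le C\,\psi e\qquad\text{for all }\psi\in\Phi. \tag{4.1}$$

*Proof.* Let the ball have radius $\rho$ and center $e+\rho\nu$, where $|\nu|=1$. Identify $Y^*$ with $Y$, and let $\psi'$ be the component of $\psi$ orthogonal to $\nu$. Every $\psi\in\Phi$ is nonnegative on the ball, so

$$\psi e\ge\rho(|\psi|-\psi\nu)\ge\frac{\rho|\psi'|^2}{2|\psi|}.$$

Thus a supporting functional at $e$ is a multiple of $\nu$, and (4.1) follows from the compactness of $\Phi$.

By (4.1), $e+2tw+Ct^2s\in S$ for all $t$, so $\phi^\perp\subset T(E)$. Applying $\phi$ to a parabola gives the reverse inclusion. Finally, $L\neq\phi^\perp$ because $E$ is not a facet. ∎

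COROLLARY 4.1. *A proper cone with finitely many facets satisfies Corollary* 3.1(i) *at all of its faces if and only if it is polyhedral.*

*Proof.* Apply Remark 3.1 to polyhedral cones, and Lemmas 4.1 and 4.2 to the others. ∎

We now use a direction in $T(E)\setminus L$ to make one component of a constraint rigid.

THEOREM 4.1. *Suppose that the proper cone $S$ has a round point, and let $\phi$ and $E$ be as in Lemma* 4.2. *There is an $S$-convex map $g:R^2\to Y$ with the following property. If $h:R^2\to Y$ is $S$-convex and $h-g$ is bounded, then*

$$\phi h(x,y)=\phi h(0,0)+x_++x_+^2, \tag{4.2}$$

*and $h$ is constant modulo $L$ on the half-plane $x\le0$.*

The idea is to arrange that functionals of $\Phi$ close to $\phi$ are nearly affine on $g$ along certain distant segments. The convexity of $h$ then forces the bounded function $\phi(h-g)$ to be convex.

*Proof.* Let $e$ be the round point, and fix $w\in\phi^\perp\setminus L$. Since $S\cap\phi^\perp\subset L$,

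$$w+ce\notin S\qquad\text{for all }c\in R. \tag{4.3}$$

By compactness and the uniqueness of $\phi$, a sequence in $\Phi$ whose values at $e$ tend to $0$ converges to $\phi$.

*Step* 1: *nearly degenerate quadratic maps.* For $n\ge1$ put

$$\gamma_n=\sup\left\{\frac{(\psi w)^2}{\psi e\,(1+n\psi e)}:\psi\in\Phi,\ \psi\neq\phi\right\}.$$

By (4.1), $\gamma_n\le C$. By (4.3), the ratio $|\psi w|/\psi e$ is unbounded on $\Phi\setminus\{\phi\}$. Hence $\gamma_n>0$ and $n\gamma_n\to\infty$. Define

$$Q_n(x,y)=x^2s+2xyw+(nx^2+\gamma_ny^2)e.$$

By the choice of $\gamma_n$, each form $\psi Q_n$ with $\psi\in\Phi$ is positive semidefinite. So $Q_n$ is $S$-convex.

Choose $\psi_n$ so nearly attaining the supremum that

$$\theta_n:=1+n\psi_ne-\frac{(\psi_nw)^2}{\gamma_n\psi_ne}\in[0,1/n].$$

With $v_n=-\psi_nw/(\gamma_n\psi_ne)$ we have $\psi_nQ_n(1,v_n)=\theta_n$. Also $\theta_n\le1$ and (4.1) give $n\psi_ne\le C/\gamma_n$. Therefore $\psi_ne\to0$, and

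$$\psi_n\to\phi. \tag{4.4}$$

*Step* 2: *nearly degenerate jumps of the derivative.* For $R\geq0$ let

$$\kappa(R)=\min\{c\ge0: s+2yw+ce\in S\text{ for all }|y|\le R\}.$$

This function is nondecreasing, and $\kappa(R)\le CR^2$ by (4.1). Moreover $\kappa(R)/R\to\infty$. Otherwise, dividing $s+2Rw+\kappa(R)e$ by $2R$ and passing to a limit would contradict (4.3).

Put $R_1=0$ and $K_0=0$. Choose $R_2,R_3,\dots$ successively so that

$$R_{n+1}\ge R_n+2n|v_n|+1,\qquad K_n:=\kappa(R_{n+1})\ge nR_{n+1}.$$

Since $K_n$ is positive and minimal, there are a sign $\sigma_n$ and a functional $\chi_n\in\Phi$ with

$$\chi_n(s+2\sigma_nR_{n+1}w+K_ne)=0. \tag{4.5}$$

It follows that $n\chi_ne\le2|\chi_nw|$. The right side is bounded, so $\chi_ne\to0$. Consequently

$$\chi_n\to\phi,\qquad\chi_nw\to0,\qquad n\chi_ne\to0. \tag{4.6}$$

*Step* 3: *the map $g$.* Define the convex functionals

$$b_n(x,y)=\Bigl(x^2+(K_n-K_{n-1})x_++(n^2+nK_n)(|y|-R_n)\Bigr)_+.$$

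The outer positive part may be omitted when $|y|\ge R_n$. On the other hand, $b_n=0$ when $|x|\le n$ and $|y|\le R_n-1$. Thus $\sum b_n$ is locally finite. Let $\Gamma$ be an even $C^1$ function with $\Gamma''(y)=2\gamma_n$ for $R_n<|y|<R_{n+1}$. Put

$$g(x,y)=(x_++x_+^2)s+2x_+yw+\Bigl(\Gamma(y)+\sum_{n\ge1}b_n(x,y)\Bigr)e.$$

On each of the two strips $R_n\le\pm y\le R_{n+1}$, up to an affine function of $y$,

$$g(x,y)=Q_n(x_+,y)+nx_-^2e+x_+(s+K_ne)+\sum_{k>n}b_k(x,y)e. \tag{4.7}$$

The last sum vanishes on

$$W_n=\{(x,y):|x|\le n,\ R_n\le|y|\le R_{n+1}-1\}.$$

The sum of the first three terms of (4.7) is $S$-convex on either side of $x=0$. Across that line its $x$-derivative jumps by $s+2yw+K_ne$, which lies in $S$ for $|y|\le R_{n+1}$. The last sum is $S$-convex as well. Hence $g$ is $S$-convex on each strip.

Let $\psi\in\Phi$. Near any point with $x\ne0$, the functional $\psi g$ is the sum of a $C^1$ function and a convex function. So along a nonhorizontal line that avoids the points $(0,\pm R_n)$, it is piecewise convex with nonnegative jumps in its derivative, and therefore convex. By continuity it is convex on all lines. Thus $g$ is $S$-convex on $R^2$.

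*Step* 4: *rigidity.* Let $h$ be $S$-convex with $u=h-g$ bounded. Since $\phi g=x_++x_+^2$, the convex functional $\phi h$ is bounded, and hence constant, on each vertical line. So $\phi u(x,y)=\alpha(x)$, where $\alpha$ is bounded and continuous. By (4.4) and (4.6), both $\psi_nu$ and $\chi_nu$ converge to $\phi u$ uniformly on $R^2$.

Put $y_n=R_n+n|v_n|$. The segment $(x,y_n+v_nx)$, $0\le x\le n$, lies in the upper half of $W_n$. By (4.7), $\psi_ng$ equals $\theta_nx^2$ plus an affine function on this segment. Since $\psi_nh$ is convex,

$$x\mapsto\psi_nu(x,y_n+v_nx)+\theta_nx^2$$

is convex on $[0,n]$. In the limit,

$$\alpha\text{ is convex on }[0,\infty). \tag{4.8}$$

Next put $y_n'=\sigma_n(R_{n+1}-1)$. For $|x|\le n$, (4.5) and (4.7) give

$$\chi_ng(x,y_n')-\chi_ng(0,y_n')=x_+^2+n(\chi_ne)x^2-2\sigma_n(\chi_nw)x_+.$$

Adding $\chi_nu(x,y_n')$ produces a convex function of $x$. By (4.6),

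$$\alpha(x)+x_+^2\text{ is convex on }R. \tag{4.9}$$

By (4.9), $\alpha$ is convex on $(-\infty,0]$ and $\alpha'_-(0)\le\alpha'_+(0)$. Together with (4.8), this makes $\alpha$ convex on $R$. Being bounded, $\alpha$ is constant, which proves (4.2).

On the half-plane $x\le0$ the functional $\phi h$ is now constant. The convexity defects of $h$ there lie in $E$, so $h$ is affine modulo $L$. Since $g$ takes values in $L$ on this half-plane, $h$ is also bounded modulo $L$ there. It is therefore constant modulo $L$. ∎

COROLLARY 4.2. *Let $g$ be as in Theorem* 4.1, *and let $h$ be any $S$-convex map on $R^2$ with $h-g$ bounded. Then $h$ is not differentiable, not $S$-faithfully convex, and not weakly faithfully convex. Moreover, there is $c\in Y$ such that the constraint*

$$h(z)-c\in-S,\qquad z\in R^2, \tag{4.10}$$

*is satisfied at $0$ and has the following properties.*

(a) *Its minimal cone is $E$, and $D_h^=(E,0)$ is a half-plane.*

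(b) *Its feasible set is not of the form $\{z\in A:P(h(z)-c)\in-E\}$ for any affine subspace $A$ and any linear projection $P$ onto $L$.*

*Proof.* The first assertions follow from the two conclusions of Theorem 4.1. Take $c=h(0)+e_0$ with $e_0\in\operatorname{ri}E$.

By (4.2), each feasible point $z=(x,y)$ has $x\le0$ and $c-h(z)\in E$. At $0$ this vector is $e_0$, so the minimal cone is $E$. By Theorem 4.1, $D_h^=(E,0)=\{(d_1,d_2):d_1\le0\}$. This proves (a).

For $x\le0$ we have $c-h(z)\in L$. By continuity, the feasible set therefore contains a half-disc about $0$. So in (b) we would need $A=R^2$. But $P(c-h(z))\in E$ on a full neighborhood of $0$, which includes infeasible points with $x>0$. ∎

The regularized program of [4, Theorem 6.3] has a feasible set of the form in (b). Thus no choice of its subspace reproduces the feasible set of (4.10).

## 5. Approximation by Analytic Constraints

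We now allow every proper cone and ask how closely an $S$-convex map can be approximated by an analytic one. We use three published results.

* Azagra [2]: a convex functional on an open convex subset of $R^n$ is a uniform limit of analytic convex functionals.
* Whitney [12]: given a $C^2$ map on an open subset of $R^n$ and a positive continuous function there, some analytic map approximates the given map and its first two derivatives to within that function.
* Aubrun, Lami, Palazuelos and Plávala [1, Theorem A]: the minimal and maximal tensor products of two proper cones coincide only if one of the cones is simplicial.

Part (a) below adapts the Greene–Wu principle [6] that strong convexity permits smoothing. The use of lines of constancy as an obstruction appears in Azagra's work on fine approximation [2]. For nonsimplicial cones, part (b) shows that they obstruct much coarser approximation.

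THEOREM 5.1. *Let $S$ be a proper cone.*

(a) *Let $U\subset R^n$ be open and convex, let $g:U\to Y$ be $S$-convex, and let $\varepsilon>0$. There is an analytic $S$-convex map $h$ on $U$ with*

$$|h(z)-g(z)|\le\varepsilon(1+|z|).$$

*The right side may be replaced by $\varepsilon$ if $S$ is simplicial or if $U$ contains no line.*

(b) *If $S$ is not simplicial, there is an $S$-convex map $g$ on $U=(-1,1)\times R^2$ such that every differentiable $S$-convex map $h$ on $U$ satisfies*

$$\limsup_{|z|\to\infty}\frac{|h(z)-g(z)|}{|z|}>0.$$

The lower bound rests on a quadratic map that is determined by finitely many directions of constancy.

LEMMA 5.1. *Let $S$ be proper and not simplicial. There are a nonzero homogeneous quadratic map $Q:R^2\to S$ and finitely many pairs $(\psi_j,d_j)\in\Phi\times R^2$ with $\psi_jQ(d_j)=0$, having the following property. If $f:R^2\to Y$ is $S$-convex and each $\psi_jf$ is constant on lines parallel to $d_j$, then $f$ is a multiple of $Q$ plus an affine map.*

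*Proof.* Let $\mathcal Q$ be the cone of homogeneous quadratic maps $R^2\to Y$ with values in $S$. Let $\mathcal Q_0$ be the subcone generated by the maps $\ell(y)^2s'$, where $\ell$ is linear and $s'\in S$. These are the maximal and minimal tensor products of $S$ with the cone of nonnegative binary quadratic forms. Both are proper. The cone of forms is not simplicial, so $\mathcal Q_0\ne\mathcal Q$ by [1].

By Straszewicz's theorem [9, Section 18], $\mathcal Q$ is the closed convex hull of its exposed rays. Hence some exposed ray $R_+Q$ is not contained in $\mathcal Q_0$.

The functionals $Q'\mapsto\psi Q'(d)$, with $\psi\in\Phi$ and $|d|=1$, form a compact set, and all take the value $1$ at $|y|^2s$. They therefore generate a closed cone, which must be $\mathcal Q^+$. Writing an exposing functional of $R_+Q$ as a positive combination of them gives finitely many pairs $(\psi_j,d_j)$ with

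$$\{Q'\in\mathcal Q:\psi_jQ'(d_j)=0\text{ for all }j\}=R_+Q. \tag{5.1}$$

Fix $\psi_0\in\operatorname{int}S^+$. We claim that $\psi_0Q$ is positive definite. Otherwise $Q(d)=0$ for some $d\ne0$. All the nonnegative forms $\psi Q$, $\psi\in\Phi$, would then be multiples of one square $\ell^2$, which would put $Q$ in $\mathcal Q_0$. We may thus choose coordinates in which $\psi_0Q(y)=y_1^2+y_2^2$.

Let $\tilde f$ be a mollification of $f$. By (5.1), its second derivative at $y$ is the quadratic map $2\rho(y)Q$ for some scalar $\rho(y)$. The functional $F=\psi_0\tilde f$ then satisfies

$$F_{12}=0,\qquad F_{11}=F_{22}=2\rho.$$

Hence $2\partial_2\rho=F_{112}=0$ and $2\partial_1\rho=F_{221}=0$. So $\tilde f$ lies in the finite dimensional space spanned by $Q$ and the affine maps. Passing to the limit, so does $f$. ∎

*Proof of Theorem* 5.1. (b) With $Q$ as in Lemma 5.1, put

$$g(x,y)=\frac{Q(y)}{2-|x|},\qquad |x|<1,\ y\in R^2.$$

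Each $\psi Q$ with $\psi\in\Phi$ is a sum of squares of linear forms. The function $t^2/\tau$ is convex for $\tau>0$ and nonincreasing in $\tau$, and $2-|x|$ is concave. Hence $g$ is $S$-convex.

Suppose that $h$ is $S$-convex and $h-g=o(|z|)$. Fix $x$. The functional $\psi_jg(x,\cdot)$ is constant on lines parallel to $d_j$. By Lemma 2.1(a), so is $\psi_jh(x,\cdot)$. By Lemma 5.1, $h(x,\cdot)-g(x,\cdot)$ is a polynomial. It has sublinear growth, so it is constant. Thus

$$h(x,y)-h(x,0)=\frac{Q(y)}{2-|x|},$$

and $h$ is not differentiable.

(a) If $S$ is simplicial, apply Azagra's theorem to the coordinates of $g$ in a generating basis.

In general let $\theta(z)=(1+|z|^2)^{1/2}$. If $U$ contains no line, there are $n$ independent linear forms $\ell_i$ bounded below on $U$. In that case take instead $\theta=c\sum e^{-\ell_i}$, with $c>0$ so small that $\theta\le1$ on $U$. In both cases the least eigenvalue $\mu(z)$ of $D^2\theta(z)$ is positive and continuous.

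Let $r_0(z)=\frac14\min\{1,\operatorname{dist}(z,R^n\setminus U)\}$. Let $K(z)$ be the Lipschitz constant of $g$ on the ball of radius $2r_0(z)$ about $z$; it is locally bounded. Put $m=\max_\Phi|\psi|$. Choose a smooth function $r>0$ on $U$ with

$$r\le r_0,\qquad Kr\le\varepsilon/3,\qquad mK\|D^2r\|\le\varepsilon\mu/6.$$

One obtains such an $r$ by summing the members of a locally finite, compactly supported, smooth partition of unity with sufficiently small positive weights.

Let $\eta$ be a smooth probability density supported in the unit ball, and put

$$G(z)=\int g(z+r(z)\zeta)\,\eta(\zeta)\,d\zeta.$$

Then $G$ is smooth and $|G-g|\le\varepsilon/3$. For $\psi\in\Phi$ and small $d$, the convexity of $\psi g$ and the Lipschitz bound give

$$\psi\bigl(G(z+d)+G(z-d)-2G(z)\bigr)\ge-mK(z)\,|r(z+d)+r(z-d)-2r(z)|.$$

Hence $G_1=G+(\varepsilon/3)\theta s$ satisfies $D^2(\psi G_1)\succeq(\varepsilon\mu/6)I$ for all $\psi\in\Phi$.

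Whitney's theorem gives an analytic $h$ with $|h-G_1|\le\varepsilon/3$ and $m\|D^2(h-G_1)\|\le\varepsilon\mu/6$. This $h$ is $S$-convex, and $|h-g|\le\varepsilon\max\{1,\theta\}$. ∎

## 6. Examples

EXAMPLE 6.1. Let $S$ be the cone of $m\times m$ real positive semidefinite matrices, and let $E$ consist of those supported on the leading $r\times r$ block. Every $w\in T(E)$ has zero trailing $(m-r)\times(m-r)$ block. Conversely, the parabolas $(a+tb)(a+tb)^t$, with $a$ supported on the first $r$ coordinates, show that all such symmetric matrices belong to $T(E)$. Thus

$$\delta(E)=r(m-r),$$

and independence of the base point fails at every nonzero proper face.

For instance, let

$$g(x,y)=\begin{pmatrix}y^2-1&xy\\xy&x^2\end{pmatrix}.$$

The minimal cone $S^f$ of $g(x,y)\in-S$ is the ray through $\operatorname{diag}(1,0)$. The cone $D_g^=(S^f,(x,y))$ is the $y$-axis when $x=0$, and is $\{0\}$ otherwise.

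So weak faithful convexity does not give independence on all of $X$, contrary to a remark at the end of [4, Section 5]. This does not affect [4, Theorem 6.3], which requires independence only on the feasible set.

EXAMPLE 6.2. Let $S=\{(\tau,z)\in R\times R^n:\tau\ge\|z\|_p\}$, where $n\ge2$ and $1<p<\infty$. Let $E$ be the ray through $(1,(1,0,\dots,0))$, which is exposed by $\tau-z_1$. The boundary is smooth along this ray, so the closure of $S-E$ is a half-space. By (2.1), $S-E$ is not closed.

Suppose that $p<2$, and consider a parabola $(\tau(t),z(t))$ as in Definition 3.1. We may assume that its point at $t=0$ is nonzero. The quadratic $\tau-z_1$ is nonnegative and vanishes at $0$, so it is $O(t^2)$. For small $t$ and some $c>0$,

$$\tau-z_1\ge\|z\|_p-z_1\ge c\sum_{j\ge2}|z_j|^p.$$

Hence $\tau'(0)=z_1'(0)$ and $z_j'(0)=0$ for $j\geq2$. Thus $\delta(E)=0$.

For $p\ge2$ the boundary is $C^2$ away from the origin and there are no facets. Lemma 4.2 then gives $\delta(E)=n-1$.

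The conclusion of [4, Theorem 5.1] therefore holds at this face exactly when $p<2$, although its closure hypothesis fails for every $p$.

EXAMPLE 6.3. Persistent failure of faithful convexity also occurs for some polyhedral cones. Let

$$Y=\Bigl\{z\in R^6:\sum_{j=0}^5(-1)^jz_j=0\Bigr\},\qquad S=Y\cap R^6_+.$$

Put $\ell_j(y)=y_1\cos(j\pi/6)+y_2\sin(j\pi/6)$ for $j=0,\dots,5$. Summing sixth roots of unity gives $\sum(-1)^j\ell_j^k=0$ for $k=0,2,4$. Let

$$f(x,t)=t^4+2x_+t^2+\tfrac23x_+^2.$$

This functional is convex. It equals $t^4$ for $x<0$, its Hessian has positive diagonal and determinant $16x/3$ for $x>0$, and $f_x$ jumps by $2t^2$ across $x=0$. So $g_j(x,y)=f(x,\ell_j(y))$ defines an $S$-convex map $g:R^3\to Y$. It is not faithfully convex in either sense, since $g_j(x,0)=\frac23x_+^2$.

We claim that *every $S$-convex map $h$ on $R^3$ with $h-g=o(|(x,y)|)$ differs from $g$ by a constant.*

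Let $d_j$ span the kernel of $\ell_j$. By Lemma 2.1(a), $h_j$ is constant along $d_j$, so $h_j-g_j=u_j(x,\ell_j(y))$. Apply to the identity $\sum(-1)^ku_k(x,\ell_k(y))=0$ difference operators, with arbitrary steps, along the five directions $d_k$ with $k\ne j$. Since $\ell_j(d_k)\neq0$, all fifth differences of the continuous function $u_j(x,\cdot)$ vanish. It is thus a polynomial of sublinear growth, and hence a constant $\alpha_j(x)$.

Now $f(x,t)+\alpha_j(x)$ is convex. Setting $t=0$ shows that $\alpha_j+\frac23x_+^2$ is convex on $R$. For fixed $x\ge0$,

$$f\Bigl(x,\tau-\frac{x}{3\tau}\Bigr)=\tau^4+\tfrac23\tau^2x+o(1)\qquad(\tau\to\infty),$$

so $\alpha_j$ is convex on $[0,\infty)$. As in the argument following (4.9), $\alpha_j$ is convex on $R$. By Lemma 2.1(a) it is constant.

## 7. Conclusion

The closure condition in [4, Theorem 5.1] can be replaced by the requirement that $E$ be exposed and $T(E)=E-E$, and no weaker condition on the face suffices. When this requirement fails, Theorem 3.1 gives the exact worst-case loss of directions of constancy.

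For ordinary convex programs on $R^n$, faithful convexity can be obtained by an arbitrarily small uniform change in the constraints. For every proper cone with a round point, there are constraints for which no bounded change achieves this. Such cones include the nonpolyhedral semidefinite and second order cones.

Two questions remain. We do not know which polyhedral cones admit a constraint at infinite distance from all faithfully convex ones: simplicial cones do not, and the cone of Example 6.3 does. Nor do we know whether the slab in Theorem 5.1(b) can be replaced by a whole space $R^n$ for every nonsimplicial cone.
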